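# Compressing Sparse Signals Without the Basis

Claude

*Autonomous unpublished manuscript*

*[How much of a very sparse Gaussian signal can a blind encoder convey, with or without shared entanglement?]*

When only the decoder knows the basis in which a signal is sparse, the encoder has to work blind. We study this problem for Bernoulli–Gaussian coefficients in a uniformly random basis, as the dimension grows and then the sparsity ratio $\alpha$ tends to zero. With $r\log_2(1/\alpha)$ bits per nonzero coefficient, $0<r<1$, every blind code leaves at least a fraction $(1-r)^3$ of the signal energy as squared error. This holds for arbitrary encoders, for joint coding of independent instances, and even when the two ends share quantum entanglement. With entanglement, the bound is attained in a single instance. Without entanglement, it cannot be attained. Entanglement therefore strictly improves on the Wyner–Ziv limit in a problem whose source, side information and message are all classical.

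## BACKGROUND

### THE BASIS AS SIDE INFORMATION

Let $x=Vu\in\mathbb R^N$, where $V$ is orthogonal and $u$ has about $K=\alpha N$ nonzero entries. An encoder that knows $V$ can list the positions of the largest entries, at about $\log_2(1/\alpha)$ bits each. We call an encoder *blind* if it does not know $V$. Quantized compressive sampling is the familiar example.

Goyal, Fletcher and Rangan [1] found that ordinary quantization of random measurements compresses poorly, and they asked what better blind encoders could do. They recognized a Wyner–Ziv problem [2] with side information $V$. From Zamir's bound [3], they noted that blindness costs at most half a bit.

That half bit is paid for each of the $N$ components of $x$. It amounts to $1/(2\alpha)$ bits per nonzero entry, which for small $\alpha$ is far more than the cost of the whole sparsity pattern. The bound thus leaves open the price of blindness for very sparse signals.

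### EARLIER RESULTS

Quantizers for compressive measurements are surveyed in [4]. Kipnis, Reeves and coauthors give distortion formulas for encoders that first estimate the signal [5], which requires the basis, and for random codebooks followed by estimation [6], which is one particular blind scheme. Universality with respect to the distortion measure, rather than the source basis, is treated in [7].

A vector held by one party and a measurement held by another is also a classical setting for quantum advantages in communication [8]–[10]. The closest result is Montanaro's [10], on sampling an index with probability $u_i^2/\|u\|^2$; our code uses this sampling task. Entanglement is also known to help in zero-error source coding [11]. Quantum acquisition of sparse signals is studied in [12], where the cost is the number of measurements.

We know of no earlier work that determines the entanglement-assisted distortion–rate function of this source or separates it from the Wyner–Ziv function.

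## BLIND COMPRESSION AS SOURCE CODING

Table 1 previews the results. Its first row is a standard baseline, and the other two are proved here.

**[TABLE 1] Distortion as $N\to\infty$ and then $\alpha\to0$, at $r\log_2(1/\alpha)$ bits per nonzero entry. Numerical values are rounded.**

| Encoder | Distortion | Status | $r=1/4$ | $r=1/2$ | $r=3/4$ |
|---|---|---|---|---|---|
| Knows $V$ | see (1) | achievable | 0.276 | 0.071 | 0.008 |
| Blind, with entanglement | $(1-r)^3$ | exact | 0.422 | 0.125 | 0.016 |
| Blind, classical | see (14) | lower bound | 0.605 | 0.219 | 0.028 |

### MODELING ASSUMPTIONS

Let $V$ be uniform on the orthogonal group. Let $u_i=b_ig_i$, with $b_i\sim\mathrm{Bernoulli}(\alpha)$ and $g_i\sim\mathcal N(0,1)$, all independent. This is the model of [1], except that $K=\alpha N$ is the expected number of nonzero entries rather than the exact number. Throughout, $G$ denotes a standard Gaussian variable.

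Distortion is $D=K^{-1}\mathrm E\|x-\hat x\|^2$. Put $L=\ln(1/\alpha)$. A code has *normalized rate* $r$ if it uses at most $rKL$ nats per instance, which is $r\log_2(1/\alpha)$ bits per nonzero entry.

A *blind code* operates on $n\ge1$ independent instances of $(x,V)$, as follows.

- The two ends share a random variable $Z$ and a bipartite quantum state of any finite dimension. Both are independent of the source.
- The encoder measures its share in a way that depends on $Z$ and the signals. It sends the outcome $W$, which takes at most $e^{nrKL}$ values.
- The decoder measures its share in a way that depends on $W$, $Z$ and the bases. It outputs estimates of the signals.

Distortion is averaged over the instances, and computation is unrestricted. A code is *classical* if there is no shared quantum state. The infimum of $D$ over classical codes and all $n$ is the Wyner–Ziv distortion–rate function.

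## ANALYSES

We begin with the baseline, then construct a blind code, and then show that no blind code does better.

### AN ENCODER THAT KNOWS THE BASIS

Threshold coding sends the positions of the entries with $|u_i|>t$, together with their quantized values; see [13]. Spending $\sqrt L$ bits on each value makes both the quantization error and its share of the rate negligible. In the limit this achieves

$$r=\Pr(|G|>t),\qquad D=\mathrm E[G^2;\,|G|\le t]=\Pr(\chi_3^2\le t^2). \tag{1}$$

A three-dimensional ball lies inside its circumscribed cube, so this distortion is strictly less than $(1-r)^3$.

### BLIND ENCODING WITH SHARED ENTANGLEMENT

**THEOREM 1.** *For $0<r<1$, there are single-instance blind codes of normalized rate $r$, using shared entanglement, with*
$$\limsup_{\alpha\to0}\ \limsup_{N\to\infty}D\le(1-r)^3.$$

*Proof.* The code combines remote state preparation [14], binning [2], and linear estimation from one-bit measurements [15]. Choose $\gamma>0$ and $r'$ with
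$$1-(1+2\gamma)^{-1/2}<r'<r,$$
and put $T=\lfloor\gamma K\rfloor$. We ignore the event $x=0$, whose probability vanishes.

*Preparing a state.* The symmetric subspace of $(\mathbb C^N)^{\otimes T}$ has dimension $d=\binom{N+T-1}{T}$. It has a real orthonormal basis indexed by the multisets of $T$ elements of $\{1,\dots,N\}$. The two ends share $Nd$ maximally entangled pairs of registers on this space.

The encoder tests its registers in order for the real vector $\psi_x=(x/\|x\|)^{\otimes T}$ and stops at the first success. Each test succeeds with probability $1/d$, so all fail with probability at most $e^{-N}$. After a success, the decoder's matching register is in state $\psi_x$. Each of its other registers is in state $I/d$ or $(I-\psi_x\psi_x^*)/(d-1)$. Both are at most $I/(d-1)$.

*Sampling positions.* Suppose the decoder applies $(V^{\mathsf T})^{\otimes T}$ to the successful register and measures it in the multiset basis. It obtains $T$ independent draws from the distribution $u_i^2/\|u\|^2$.

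Let $S$ be the set of indices drawn. Given $u$, index $i$ is missed with probability $(1-u_i^2/\|u\|^2)^T$, and $|S|$ has variance at most $T$ by the Efron–Stein inequality. Since $\|u\|^2/K\to1$,

$$\frac{|S|}K\to1-\mathrm Ee^{-\gamma G^2}=1-(1+2\gamma)^{-1/2}\quad\text{in probability}, \tag{2}$$

$$\frac1K\,\mathrm E\sum_{i\notin S}u_i^2\to\mathrm E\,G^2e^{-\gamma G^2}=(1+2\gamma)^{-3/2}. \tag{3}$$

*Binning.* Call a multiset *narrow* if it has at most $r'K$ distinct elements. The number $N_0$ of narrow multisets satisfies
$$N_0\le2^T\sum_{s\le r'K}\binom Ns\le e^{r'KL+O(K)},$$
where the implied constant does not depend on $\alpha$. The encoder sends the index of the successful register modulo $N^2N_0$.

The decoder rotates and measures every register in that residue class. It takes $\hat S$ to be the support of the first narrow outcome, or the empty set if there is none. There are at most $d/(NN_0)$ wrong registers, and each gives a narrow outcome with probability at most $N_0/(d-1)$. Together with (2), this gives $\Pr(\hat S\ne S)\to0$.

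*Sending values.* The encoder also sends $\operatorname{sign}(\Phi x)$, where $\Phi$ is a shared standard Gaussian matrix with $M=\lceil K\sqrt L\rceil$ rows. Put
$$\tilde u=\sqrt{\pi K/2}\;M^{-1}V^{\mathsf T}\Phi^{\mathsf T}\operatorname{sign}(\Phi x).$$
Given $(u,V,\hat S)$, this vector has mean $\sqrt K\,u/\|u\|$, and each entry has variance at most $\pi K/(2M)$. Let $\hat u$ equal $\tilde u$ on $\hat S$ and zero elsewhere, and output $V\hat u$. Since $|\hat S|\le K$,
$$KD\le\mathrm E\sum_{i\notin\hat S}u_i^2+\mathrm E\big(\|u\|-\sqrt K\big)^2+\frac{\pi K^2}{2M}.$$
The middle term is at most 3, and $\|u\|^2/K$ is bounded in mean square. Hence (3) gives
$$\limsup_{N\to\infty}D\le(1+2\gamma)^{-3/2}+\frac{\pi}{2\sqrt L}.$$

The message has $r'KL+O(K\sqrt L+\ln N)$ nats, which is within budget for small $\alpha$ and large $N$. Finally, let $(1+2\gamma)^{-1/2}$ decrease to $1-r$. ∎

### LOSS FROM NOT KNOWING THE BASIS

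**THEOREM 2.** *For $0<r<1$, every family of blind codes of normalized rate $r$ satisfies*
$$\liminf_{\alpha\to0}\ \liminf_{N\to\infty}D\ge(1-r)^3,$$
*whatever the number of instances and the amount of shared entanglement.*

The proof attaches to each nonzero entry a random amount of evidence $X$, measured in units of $L$ nats. The evidence costs rate $\min(X,1)$, and the entry is missed if $X<1$. Evidence about distinct entries adds.

A miss is weighted by the energy of the entry, and weighting a $\chi_1^2$ variable by its size gives a $\chi_3^2$ variable. To a blind encoder, one entry of energy $\chi_3^2$ looks the same as three typical entries. This is the origin of the cube.

The proof occupies the next three subsections. It uses the facts in the following sidebar.

---

**A LIKELIHOOD RATIO FOR DENSITY MATRICES**

Let $\rho$ and $\sigma$ be invertible density matrices with eigenpairs $(p_j,e_j)$ and $(q_l,f_l)$. Following Nussbaum and Szkoła [16], let $Y=Y(\rho,\sigma)$ take the value $\ln(p_j/q_l)$ with probability $p_j|\langle e_j,f_l\rangle|^2$. For diagonal matrices this is the usual log-likelihood ratio.

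For complex $z$ we have $\mathrm Ee^{-zY}=\operatorname{tr}\rho^{1-z}\sigma^z$. The mean $\mathrm EY$ is the relative entropy $\mathrm{Ent}(\rho\|\sigma)$. Also $\mathrm Ee^{-Y}=1$, and $\mathrm Ee^Y\le C$ whenever $\rho\le C\sigma$.

**(a)** *For Hermitian $\Pi$ and $\lambda>0$,*
$$\operatorname{tr}\rho(I-\Pi)^2+\lambda\operatorname{tr}\sigma\Pi^2\ge\mathrm E\frac{\lambda}{\lambda+e^Y}.$$
As in [16], put $\pi_{lj}=\langle f_l,\Pi e_j\rangle$. The left side is $\sum_{j,l}\big(p_j|\langle f_l,e_j\rangle-\pi_{lj}|^2+\lambda q_l|\pi_{lj}|^2\big)$. Minimize each term over $\pi_{lj}$.

**(b)** *For $\lambda>0$ there is a projection $\Pi$ with $\operatorname{tr}\sigma\Pi\le1/\lambda$ and $\operatorname{tr}\rho(I-\Pi)\le\Pr(e^Y<\lambda)$.*

This is Li's construction [17]. Order the $p_j$ increasingly, and let $\Pi_j$ be the spectral projection of $\sigma$ on $[0,p_j/\lambda]$. Let $\Pi$ project onto the span of the vectors $\Pi_je_j$. In Gram–Schmidt orthonormalization, any new vector at step $j$ lies in the range of $\Pi_j$, so it adds at most $p_j/\lambda$ to $\operatorname{tr}\sigma\Pi$. The second bound follows from $\|(I-\Pi)e_j\|\le\|(I-\Pi_j)e_j\|$.

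**(c)** *If $\rho$ and $\sigma$ each move by at most $\delta$ in trace norm and $0<\theta<1$, then $\operatorname{tr}\rho^{1-\theta}\sigma^\theta$ changes by at most $\delta^\theta+\delta^{1-\theta}$.*

Use Hölder's inequality and the Schatten-norm bound $\|A^\theta-B^\theta\|_{1/\theta}\le\|A-B\|_1^\theta$ for positive matrices [18].

---

### SEPARATING THE COEFFICIENTS

Let $D_*$ be the iterated lower limit in Theorem 2, and pass to sequences that attain it.

Let $Q$ consist of $W$ and the decoder's quantum share. The share alone is independent of the source. Thus, given $Z$ and the bases, $Q$ carries at most $nrKL$ nats about the $n$ coefficient vectors.

Pick one instance uniformly at random, and absorb its index and the other bases into $Z$. Independence of the instances and the chain rule give

$$I(u;Q\mid V,Z)\le rKL. \tag{4}$$

Given $(u,V,Z)$, the state of $Q$ is a density matrix $\varrho(Vu,Z)$, of some size $d$, that depends on $(u,V)$ only through $Vu$. For a classical code it is diagonal.

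Replace $\varrho$ by $(1-1/N)\varrho+I/(Nd)$. This preserves (4) and makes all states invertible. It changes the mean of any $[0,1]$-valued loss by at most $1/N$.

Put $\epsilon=e^{-L^2}$. Define *labels* $a_i$ by independently replacing each $b_i$, with probability $\epsilon$, by a fresh $\mathrm{Bernoulli}(\alpha)$ variable. Write $\Omega=(V,Z,g)$ and
$$\iota_k=I(a_1;Q\mid\Omega,a_2,\dots,a_k).$$
The model is invariant under permuting the coefficients together with the columns of $V$. Hence $\iota_k$ is nondecreasing in $k$, is at most $\ln2$, and satisfies $\sum_{k\le N}\iota_k=I(a;Q\mid\Omega)\le rKL$. We can therefore choose $k\in[\sqrt N,2\sqrt N]$ with

$$\iota_k-\iota_{k-1}\to0,\qquad \iota_k\le\frac{rKL}{N-k+1}=(1+o(1))\,r\alpha L. \tag{5}$$

Revealing a few coordinates to suppress dependence in this way is the pinning method [19].

Let $\rho$ be the state of $Q$ given $(\Omega,a_1,\dots,a_k)$. For $A\subseteq\{1,\dots,k\}$, let $\rho_A$ be the same function of these variables, evaluated with $a_i=0$ for $i\in A$. Given these variables, draw $Y_A$ from the law of $Y(\rho,\rho_A)$. For a classical code, define all the $Y_A=\ln(\rho(W)/\rho_A(W))$ from a single draw $W\sim\rho$. Write $[l]=\{1,\dots,l\}$.

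**LEMMA 1.** *Fix $\alpha$. Along a subsequence of $N$, there is a random probability measure $F$ on $\mathbb R^2$, with standard Gaussian first marginal, for which the following holds. Let $(G_i,X_i)$ be conditionally i.i.d. with law $F$. For fixed $l\le j$, condition on $a_1=\dots=a_l=1$ and $a_{l+1}=\dots=a_j=0$. Then*
$$(g_1,\dots,g_l,\ Y_{[l]}/L)\ \Rightarrow\ (G_1,\dots,G_l,\ X_1+\dots+X_l).$$
*For classical codes, this holds jointly with $Y_A/L\Rightarrow\sum_{i\in A}X_i$ for all $A\subseteq[l]$.*

The proof is in the sidebar "Proof of Lemma 1."

Now let $\alpha\to0$. Along a subsequence, the exchangeable sequences $(G_i,X_i)$ converge in law, with $X_i$ allowed to be infinite. Since $\mathrm Ee^{-LX_i}\le1$, the limiting $X_i$ lie in $[0,\infty]$. By de Finetti's theorem, the limit is again conditionally i.i.d. given a random measure, which we now call $F$. Its first marginal is standard Gaussian almost surely, because the $G_i$ are i.i.d.

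Choose $N=N(\alpha)$ sufficiently large. Then, along one sequence of codes, the conclusions of Lemma 1 hold for this new $F$, and
$$D\to D_*,\qquad \alpha N\to\infty,\qquad \limsup\frac{\iota_k}{\alpha L}\le r.$$
Except in the proof of Lemma 1, all further limits are along this sequence. Write $(G,X)=(G_1,X_1)$.

### DISTORTION AND RATE OF ONE COEFFICIENT

We show that

$$D_*\ge\mathrm E[G^2;\,X<1],\qquad r\ge\mathrm E\min(X,1). \tag{6}$$

*Distortion.* Let $\hat u=V^{\mathsf T}\hat x$, and let $\hat b$ be $\hat u_1/g_1$ clipped to $[0,1]$. Then $(u_1-\hat u_1)^2\ge g_1^2(b_1-\hat b)^2$. Replacing $b_1$ by $a_1$, and using the modified states, changes the mean of the right side by at most $2\epsilon\alpha+1/N=o(\alpha)$.

Let $\Pi$ be the first-moment operator of the measurement that produces $\hat b$. Its second-moment operator is at least $\Pi^2$. Given $\Omega$ and the other labels, the mean of $(a_1-\hat b)^2$ is therefore at least
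$$\alpha\operatorname{tr}\big(\rho|_{a_1=1}\big)(I-\Pi)^2+(1-\alpha)\operatorname{tr}\rho_{\{1\}}\Pi^2.$$
Apply (a) with $\lambda=e^L-1$. The resulting bound holds for every decoder, so by symmetry it holds for every coordinate. Thus
$$D\ge\mathrm E\Big[g_1^2\,\frac{\lambda}{\lambda+e^{Y_{\{1\}}}}\ \Big|\ a_1=1\Big]-o(1).$$
The fraction tends to one when $Y_{\{1\}}/L$ tends to a value below one. This proves the first inequality in (6).

*Rate.* Fix $\Omega$ and the labels, with $a_1=1$. Put $\bar\rho=\alpha\rho+(1-\alpha)\rho_{\{1\}}$ and $\bar Y=Y(\rho,\bar\rho)$. Then
$$\mathrm{Ent}(\rho\|\bar\rho)=\mathrm E\bar Y=\int_{\mathbb R}\Big(\frac{e^y}{e^y+1}-\mathrm E\frac{e^y}{e^y+e^{\bar Y}}\Big)\,dy.$$
The integrand is nonnegative, by Jensen's inequality and $\mathrm Ee^{-\bar Y}=1$.

Take the projection given by (b) for $(\rho,\rho_{\{1\}})$ with $\lambda=Le^y$. Insert it in (a) for $(\rho,\bar\rho)$ with $\lambda=e^y$. This gives
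$$\mathrm E\frac{e^y}{e^y+e^{\bar Y}}\le\Pr(Y_{\{1\}}<y+\ln L)+\frac1L+\alpha e^y.$$
Integrating over $0\le y\le L$,
$$\mathrm{Ent}(\rho\|\bar\rho)\ge\mathrm E\min\{L,(Y_{\{1\}}-\ln L)_+\}-3.$$
Since $\iota_k\ge\alpha\,\mathrm E[\mathrm{Ent}(\rho\|\bar\rho)\mid a_1=1]$, dividing by $\alpha L$ proves the second inequality in (6).

### ONE COEFFICIENT LOOKS LIKE THREE

So far we have used only invariance under permutations. We now use rotations.

**LEMMA 2.** *Almost surely there are numbers $\phi(s)\in[0,\infty]$, determined by $F$, such that for all rational $s>0$,*
$$\mathrm E[e^{-sX}\mid G^2,F]=e^{-G^2\phi(s)}. \tag{7}$$

*Proof.* For $v\in\mathbb R^j$, let $\varrho_v$ be the state of $Q$ when $(u_1,\dots,u_j)=v$, given $V$, $Z$, $(g_i)_{i>j}$ and $a_{j+1},\dots,a_k$. This random family is independent of $(g_i,a_i)_{i\le j}$. Replacing $V$ by $V\operatorname{diag}(O,I)$ shows that

$$(\varrho_{Ov})_v\ \text{ has the same law as }\ (\varrho_v)_v\quad\text{for every orthogonal }O. \tag{8}$$

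Take $j=4$ and $l\le4$, and condition on the labels as in Lemma 1. Put $v=(g_1,\dots,g_l,0,\dots,0)$. Then $\rho$ and $\rho_{[l]}$ are within $2j\epsilon$ of $\varrho_v$ and $\varrho_0$ in trace norm. Since $\epsilon^{s/L}\to0$, fact (c) gives, uniformly in $v$,

$$\mathrm E[e^{-sY_{[l]}/L}\mid g_1,\dots,g_l]=\mathrm E\operatorname{tr}\varrho_v^{1-s/L}\varrho_0^{s/L}+o(1). \tag{9}$$

By (8), the main term is a function of $\|v\|^2$ alone. It is the same function for every $l\le4$, and it takes values in $[0,1]$.

For $f\in L^1(0,\infty)$, define the random linear functional
$$\Lambda(f)=\int_0^\infty f(z)\,\mathrm E[e^{-sX}\mid G^2=z,F]\,dz.$$
Given probability densities $f_1,\dots,f_l$, reweight (9) so that each $g_i^2$ has density $f_i$. By Lemma 1, the average of the left side tends to $\mathrm E\prod_i\Lambda(f_i)$. Indeed, for bounded continuous weights, $\mathrm Ee^{-Y_{[l]}}=1$ supplies uniform integrability. General weights follow by $L^1$ approximation, because the left side of (9) is at most one.

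Consequently $\mathrm E\prod_{i\le l}\Lambda(f_i)$, for $l\le4$, depends only on the convolution $f_1*\dots*f_l$. For any two densities $f$ and $f'$, expanding the square gives
$$\mathrm E\big(\Lambda(f)\Lambda(f')-\Lambda(f*f')\big)^2=0.$$
By separability and $|\Lambda(f)|\le\|f\|_1$, the functional $\Lambda$ is almost surely multiplicative. The nonzero multiplicative functionals on the convolution algebra $L^1(0,\infty)$ are $f\mapsto\int f(z)e^{-z\phi}dz$ with $\operatorname{Re}\phi\ge0$. Positivity makes $\phi$ real. The zero functional corresponds to $\phi=\infty$. ∎

*Completion of the proof of Theorem 2.* Condition on $F$. From (7),
$$\mathrm E[G^2e^{-sX}]=(1+2\phi(s))^{-3/2}=(\mathrm Ee^{-sX})^3.$$
Uniqueness of Laplace transforms gives

$$\mathrm E[G^2;\,X<1]=\Pr(X_1+X_2+X_3<1). \tag{10}$$

We claim that this quantity is at least $(\mathrm E(1-X)_+)^3$. Put $\beta=\Pr(X<1)$, which we may assume positive, and $\mu=\mathrm E[X\mid X<1]$. Then $\mathrm E(1-X)_+=\beta(1-\mu)$. There are two cases.

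*Case $\mu\le1/4$.* Samuels' inequality [20], in the form of [21, Lemma 2.1 and Proposition 2.1], says that three independent nonnegative variables of common mean $\mu\le1/4$ have sum below one with probability at least $(1-\mu)^3$. Apply it to the $X_i$ conditioned on $X_i<1$. The right side of (10) is then at least $\beta^3(1-\mu)^3$.

*Case $\mu>1/4$.* On the event $X<1$, the variable $G$ has a subprobability density of mass $\beta$, bounded by $1/\sqrt{2\pi}$. Its second moment is at least that of the constant density $1/\sqrt{2\pi}$ on $|z|\le\beta\sqrt{\pi/2}$. The left side of (10) is therefore at least
$$\frac\pi6\beta^3>\Big(\frac34\Big)^3\beta^3>\beta^3(1-\mu)^3.$$

This proves the claim. Averaging over $F$, and using Jensen's inequality and (6),
$$D_*\ge\mathrm E\Big[\big(\mathrm E[(1-X)_+\mid F]\big)^3\Big]\ge\big(1-\mathrm E\min(X,1)\big)^3\ge(1-r)^3.\qquad∎$$

---

**PROOF OF LEMMA 1**

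Here $\alpha$ is fixed and $N\to\infty$. Constants may depend on $\alpha$ and on the number of labels involved, but not on $N$ or $d$.

*Step 1: Approximate equality.* For a matrix-valued function $P$ of $(\Omega,a_1,\dots,a_k)$, put
$$\langle P\rangle=\mathrm E\operatorname{tr}\rho P,\qquad \|P\|_\rho^2=\langle P^*P\rangle.$$
Write $P\approx P'$ if $\|P-P'\|_\rho\to0$. This implies $\langle P\rangle-\langle P'\rangle\to0$.

Every probability $\Pr(b_i=\cdot\mid a_i)$ is at least $\epsilon\alpha$. So if $\sigma$ is obtained from $\rho$ by zeroing or averaging a bounded number of labels, then $C^{-1}\rho\le\sigma\le C\rho$. This has three consequences.

- Each $Y_A$, for fixed $A$, has bounded second moment.
- We have $\sigma^{\mathrm it}\rho\,\sigma^{-\mathrm it}\le C^2\rho$. Hence multiplying on either side by $\sigma^{\mathrm it}$ increases $\|\cdot\|_\rho$ by at most a constant factor.
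- We have $\big\|P|_{a_i=0}\big\|_\rho^2\le C\|P\|_\rho^2/(1-\alpha)$.

We may therefore multiply and cancel these unitaries in relations $\approx$, and we may set labels to zero in such relations.

*Step 2: Consequence of pinning.* This step is an asymptotic form of Petz's sufficiency argument [22]; see also [23]. Let $\sigma$ be $\rho$ averaged over $a_1$. Let $\rho'$ and $\sigma'$ be $\rho$ and $\sigma$ averaged over $a_2$. We show that for each real $t$,

$$\sigma^{\mathrm it}\rho^{-\mathrm it}\approx\sigma'^{\,\mathrm it}\rho'^{\,-\mathrm it}. \tag{11}$$

Give random matrices the inner product $(P,P')=\mathrm E\operatorname{tr}P^*P'$. Put $\Delta P=\sigma P\rho^{-1}$ and $\xi=\rho^{1/2}$. Define $\Delta'$ and $\xi'$ in the same way on the matrices that do not depend on $a_2$.

The map $U:P\xi'\mapsto P\xi$ is an isometry. Also $U^*\Delta U=\Delta'$, since both quadratic forms equal $\mathrm E\operatorname{tr}\sigma'PP^*$ at $P\xi'$. For $s>0$, let
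$$\eta_s=(\Delta+s)^{-1}\xi-U(\Delta'+s)^{-1}\xi'.$$
Expanding gives
$$s(\eta_s,\eta_s)\le(\eta_s,(\Delta+s)\eta_s)=(\xi,(\Delta+s)^{-1}\xi)-(\xi',(\Delta'+s)^{-1}\xi').$$
The integral of the right side over $s>0$ is
$$-(\xi,\ln\Delta\,\xi)+(\xi',\ln\Delta'\,\xi')=\iota_k-\iota_{k-1},$$
which tends to zero by (5). The maps $s\mapsto\eta_s$ are uniformly Lipschitz away from zero, so $\eta_s\to0$ for every $s>0$.

The functions $z\mapsto1/(z+s)$ span a dense subspace of $C_0[0,\infty)$. Hence $h(\Delta)\xi-Uh(\Delta')\xi'\to0$ for all $h$ in that space. The spectral laws of $-\ln\Delta$ at $\xi$ and of $-\ln\Delta'$ at $\xi'$ are the laws of $Y(\rho,\sigma)$ and $Y(\rho',\sigma')$. These are tight, so the conclusion extends to $h(z)=z^{\mathrm it}$. This is (11).

*Step 3: Commutation.* Put $c_A(t)=\rho^{\mathrm it}\rho_A^{-\mathrm it}$ and $c_i=c_{\{i\}}$. The conditional characteristic function of $Y_A$ is $\operatorname{tr}\rho\,c_A(t)$.

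If $P$ is the left side of (11), then $c_1(t)=P^*\,(P|_{a_1=0})$. The right side of (11) does not depend on $a_2$, so $c_1(t)\approx c_1(t)|_{a_2=0}$. By symmetry and iteration, $c_i(t)\approx\rho_A^{\mathrm it}\rho_{A\cup\{i\}}^{-\mathrm it}$ for fixed $A$ and $i\notin A$. Therefore

$$c_A(t)\approx\prod_{i\in A}c_i(t),\quad\text{with the factors in any order}. \tag{12}$$

Let $\Theta_tP=\rho^{\mathrm it}P\rho^{-\mathrm it}$. We have the exact identity

$$c_A(s+t)=\Theta_t(c_A(s))\,c_A(t). \tag{13}$$

Expand $c_{\{1,2\}}(s+t)$ by (12) and (13), in both orders, and cancel the outer factors. The result is that $c_1(t)$ commutes, up to $\approx$, with $\Theta_t(c_2(s))=c_2(s+t)c_2(t)^*$. By (12) it also commutes with $c_2(t)$, and so with $c_2(s+t)$. Thus, for $i\ne j$, all the $c_i(t)$ and their adjoints commute, up to $\approx$, with all the $c_j(s)$ and their adjoints.

*Step 4: Averaging over coordinates.* This is the de Finetti argument for symmetric states [24]. Let $w$ range over the noncommutative polynomials, with coefficients in $\mathbb Q+\mathrm i\mathbb Q$, in the symbols $a$, $e^{\mathrm i\theta g}$, $c(t)$ and $c(t)^*$, where $\theta$ and $t$ are rational. Let $w_i$ be the value of $w$ at coordinate $i$, and let $\bar w=\ell^{-1}\sum_{i\le\ell}w_i$.

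Take $N\to\infty$ and then $\ell\to\infty$, along subsequences on which all joint moments under $\langle\cdot\rangle$ converge. By Step 3, interchanging two averages changes a moment by $O(1/\ell)$ after the first limit. The limiting moments thus define a positive functional on commuting bounded variables. By the spectral theorem, they are the moments of bounded random variables $m(w)$.

Almost surely, $m$ is linear and $m(ww^*)\ge0$. By the law of large numbers, $m(ae^{\mathrm i\theta g})=\alpha e^{-\theta^2/2}$. By exchangeability,
$$\big\langle w^{(1)}_1w^{(2)}_2\cdots w^{(j)}_j\big\rangle\to\mathrm E\prod_{i\le j}m(w^{(i)}).\tag{$*$}$$

*Step 5: Stationarity.* Let $w=ae^{\mathrm i\theta g}c(s)$ and $w^t=ae^{\mathrm i\theta g}c(s+t)c(t)^*$. By (13), $\Theta_t\bar w=\overline{w^t}$. We claim that $m(w^t)=m(w)$. This is the familiar fact that macroscopic averages are constant in thermal equilibrium.

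Work in an eigenbasis of $\rho$, with eigenvalues $p_j$. Let $\omega$ be the expectation of the measure that puts mass $p_l|\bar w_{jl}|^2$ at $\ln(p_j/p_l)$. Then
$$\langle\bar w^*\,\Theta_t\bar w\rangle=\int e^{\mathrm ity}\,d\omega(y),\qquad \langle(\Theta_t\bar w)\,\bar w^*\rangle=\int e^{\mathrm ity}e^y\,d\omega(y).$$

We first check tightness. We have $\|c_i(t)-I\|_\rho^2\le t^2\,\mathrm EY_{\{i\}}^2$, and (13) gives $\Theta_t(c_i(s))=\Theta_s(c_i(t))\,c_i(s)\,c_i(t)^*$. Step 1 then yields $\|\Theta_t\bar w-\bar w\|_\rho\le C|t|$ for all real $t$, and likewise for $\bar w^*$, uniformly in $N$ and $\ell$. Letting $t\to0$ bounds the second moments of both $\omega$ and $e^y\omega$.

By Step 4, the two Fourier transforms above have the same limit at rational $t$. So every limit point satisfies $\omega=e^y\omega$, and is concentrated at zero. Hence
$$\mathrm E|m(w^t)-m(w)|^2=\lim\int|e^{\mathrm ity}-1|^2\,d\omega(y)=0.$$

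*Step 6: The random measure.* Put $\chi(\theta,t)=m(ae^{\mathrm i\theta g}c(t))/\alpha$. Apply $m(ww^*)\ge0$ to $w=\sum_jz_j\,ae^{\mathrm i\theta_jg}c(t_j)$. By Step 5,
$$\sum_{j,l}z_j\bar z_l\,\chi(\theta_j-\theta_l,t_j-t_l)\ge0.$$
Also $\chi(0,0)=1$. By Bochner's theorem, $\chi$ is the transform of a random probability measure on the compact dual of the discrete group $\mathbb Q^2$. That dual contains $\mathbb R^2$ as a Borel subset.

The mean $\mathrm E\chi$ is the limit of the characteristic functions of $(g_1,Y_{\{1\}})$ given $a_1=1$. These variables are tight, so the mean measure is carried by $\mathbb R^2$. The random measure is then carried by $\mathbb R^2$ almost surely. Divide its second coordinate by $L$ to obtain $F$.

Equations (12) and $(*)$, with $m(1-a)=1-\alpha$, show that the characteristic functions in the lemma converge at rational points to the required limits. Tightness gives convergence in law.

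For a classical code, the joint conditional characteristic function of the $Y_A$ is $\operatorname{tr}\rho\prod_Ac_A(t_A)$, and $c_i(s)c_i(t)=c_i(s+t)$. The same argument gives joint convergence. ∎

---

## CAN CLASSICAL CODES KEEP UP?

In the code of Theorem 1, an entry is either drawn or missed, so evidence arrives in jumps. We now show that classical evidence has no jumps: it is proportional to the energy of the entry. Define

$$\underline D(r)=\min\big\{\mathrm E[G^2;\,\Gamma G^2<1]\ :\ \mathrm E\min(1,\Gamma G^2)\le r\big\}, \tag{14}$$

where $\Gamma\in[0,\infty]$ is random and independent of $G$. The minimum is attained, by compactness.

**THEOREM 3.** *For $0<r<1$, every family of classical blind codes of normalized rate $r$, with any number of instances, satisfies*
$$\liminf_{\alpha\to0}\ \liminf_{N\to\infty}D\ \ge\ \underline D(r)\ >\ (1-r)^3.$$

*Proof.* We keep the notation of the proof of Theorem 2.

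*Evidence is proportional to energy.* Index eight coordinates by the subsets $B\subseteq\{1,2,3\}$, and condition on all eight labels being one. Put $v=(g_B)$ and $z_B=g_B^2$. For $l=1,2,3$, let $A_l=\{B:l\in B\}$, and let $v_l$ be $v$ with the coordinates in $A_l$ set to zero.

The states are diagonal. As in (9), now using Hölder's inequality with four factors,
$$\mathrm E\big[e^{-(Y_{A_1}+Y_{A_2}+Y_{A_3})/L}\mid v\big]=\mathrm E\operatorname{tr}\varrho_v^{1-3/L}\varrho_{v_1}^{1/L}\varrho_{v_2}^{1/L}\varrho_{v_3}^{1/L}+o(1).$$
By (8), the main term depends only on the Gram matrix of $v,v_1,v_2,v_3$. Each entry of that matrix is the sum of $z_B$ over all subsets $B$ of some nonempty set. It is therefore unchanged by the shift $z_B\mapsto z_B+(-1)^{|B|}h$.

By Lemmas 1 and 2, these bounded functions of $z\in(0,\infty)^8$ converge weak-$*$ to
$$\Psi(z)=\mathrm E\exp\Big(-\sum_{B\ne\emptyset}z_B\,\phi(|B|)\Big).$$
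The function $\Psi$ is continuous, so it inherits the shift invariance at every point.

Either $\phi$ is identically infinite, in which case $X=\infty$, or it is finite everywhere. On the latter event put $\delta=3\phi(1)-3\phi(2)+\phi(3)$. Comparing the shifts $h$, $-h$ and $0$ gives
$$\mathrm E\Big[e^{-\sum_{B\ne\emptyset}z_B\phi(|B|)}\,(\cosh h\delta-1);\ \phi<\infty\Big]=0.$$
So $\delta=0$ almost surely on that event.

By (7), $e^{-z\phi}$ is the Laplace transform of a law on $[0,\infty]$ for almost every $z>0$. The Lévy–Khintchine formula therefore gives
$$\phi(s)=\kappa+\Gamma s+\int_0^\infty(1-e^{-sy})\,\nu(dy),$$
with $\kappa,\Gamma\ge0$ and $\nu$ a positive measure. Then
$$\delta=\kappa+\int_0^\infty(1-e^{-y})^3\,\nu(dy).$$
Hence $\kappa=0$ and $\nu=0$. In all cases $X=\Gamma G^2$, where $\Gamma\in[0,\infty]$ is determined by $F$ and so is independent of $G$. Now (6) gives $D_*\ge\underline D(r)$.

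*The gap is strict.* Fix a value $0<\Gamma<\infty$, and put $q(\Gamma)=\mathrm E(1-\Gamma G^2)_+$. Since $\chi_2^2$ is exponential with mean two, concavity gives
$$\mathrm E[G^2;\,\Gamma G^2<1]=\Pr(\Gamma\chi_3^2<1)=\mathrm E\big[1-e^{-(1-\Gamma G^2)_+/(2\Gamma)}\big]\ge\big(1-e^{-1/(2\Gamma)}\big)\,q(\Gamma).$$
Moreover,
$$1-e^{-1/(2\Gamma)}>\frac1{1+2\Gamma}=\big(\mathrm Ee^{-\Gamma G^2}\big)^2\ge q(\Gamma)^2.$$
So the distortion at $\Gamma$ strictly exceeds $q(\Gamma)^3$. At $\Gamma=0$ and $\Gamma=\infty$ the two are equal.

For a minimizer in (14), it follows that $\underline D(r)\ge\mathrm E\,q(\Gamma)^3\ge(1-r)^3$. Equality in the second step forces $q(\Gamma)=1-r$ almost surely. Then $0<\Gamma<\infty$, and the first step is strict. ∎

## CONCLUSIONS—WHAT DOES BLINDNESS COST?

For very sparse Bernoulli–Gaussian signals in a random basis, Theorems 1 and 2 show that the best blind code reaches distortion $D\in(0,1)$ with
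$$\big(1-D^{1/3}+o(1)\big)\log_2(1/\alpha)$$
bits per nonzero entry, when entanglement is allowed.

This limits how far the information-theoretic remedies of [1] can go. By (1), an encoder that knows the basis has a strictly smaller leading constant at every such $D$. At $D=1/8$, for example, it needs $r<0.41$, while every blind encoder needs $r\ge1/2$. The Wyner–Ziv penalty is bounded per component of the signal, but per nonzero entry it grows at least in proportion to $\log(1/\alpha)$.

Theorem 3 shows that part of the classical penalty can be removed. For each $0<r<1$, all sufficiently small $\alpha$, and then all sufficiently large $N$, one entanglement-assisted instance achieves less distortion than any classical code over any number of instances.

These results concern the leading term of the rate as $\alpha\to0$, and for classical codes we have proved only a lower bound. The code of Theorem 1 uses exponentially many entangled registers, so it is not a practical design. We leave open the exact entanglement-assisted function at fixed $\alpha$, and how much entanglement is needed to reach the cubic curve.
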